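\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Fairness versus Time for Token-Forwarding Queuing\\ in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed queuing problem, $k$ requests issued in an $n$-node network
must be linked into a list. Sharma and Busch (2013) solved it in $O(nk)$ rounds in
1-interval connected dynamic networks, and asked whether it obeys a lower bound like
the $\Omega(nk/\log n)$ bound for $k$-token dissemination. We answer this question in
the model of that bound: the adversary is strongly adaptive, requests are indivisible
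tokens, and a message carries one token. The answer depends on how closely the queue
must follow the order of arrival. For $k$ concurrent requests and $1\le w\le k$,
placing the requests fewer than $w$ positions from their arrival ranks, even on average,
requires $\Omega(n+nk/(w\log n))$ rounds, also for centralized randomized algorithms.
A centralized deterministic online algorithm achieves this for every request in
$O(nk\log(2w)/w)$ rounds. Hence the complexity is $nk/w$ up to logarithmic factors for
all $w$. At one end, the algorithm of Sharma and Busch is within a factor $O(\log n)$ of
optimal for first-in-first-out queues. At the other, an unrestricted queue can be formed
in $O(n\log k)$ rounds, so queuing is easier than dissemination by a factor of nearly
$k$. A polynomial separation remains without central control: if messages may also carry
headers of control information, whose length is not charged, a deterministic distributed
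algorithm needs $O(nk/\sqrt{w})$ rounds, which is $O(n\sqrt{k})$ for an unrestricted queue.
\end{abstract}

\section{Introduction}
\label{section:introduction}

When several nodes want the same mobile object, they have to decide who passes it to
whom. A {\em distributed queue} records this decision as a linked list, in which each
requesting node knows the request that follows its own. Such queues underlie token-based
mutual exclusion \cite{Raymond} and distributed directories \cite{DH}. The specification
asks for some total order of the requests. In practice one also wants the order to be
fair, so that a request is not served much earlier or later than its turn.

Sharma and Busch \cite{SB} studied this problem in the dynamic network model of Kuhn,
Lynch, and Oshman \cite{KLO}, where an adversary picks a new connected graph in every
round. Their algorithm for this model floods one request at a time, in order of arrival,
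and takes $O(nk)$ rounds for $k$ requests and $n$ nodes. They showed that this is optimal
when the requests are issued one after another, because each may then have to cross the
whole network alone. That argument gives only $\Omega(n)$ for concurrent requests. They
suggested that queuing is nevertheless as hard as {\em $k$-token dissemination}, the task
of delivering $k$ tokens to all nodes, for which token-forwarding algorithms need
$\Omega(nk/\log n)$ rounds \cite{DPRSV}. They left open both the proof of such a lower
bound and the existence of faster algorithms.

Two differences stand in the way of a reduction. Dissemination requires about $nk$
deliveries, while a queue requires only $k$. Moreover, a queuing algorithm may choose its
$k$ deliveries after seeing what the adversary has allowed. We show that the first
difference is worth at most a logarithmic factor, and that the second is worth a factor
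of nearly $k$. We also determine, up to logarithmic factors, what happens when the choice
is only partly free.

\paragraph{Contributions:}
We work in the model of the dissemination lower bound. The adversary is strongly adaptive,
and each request is an indivisible token that must reach its predecessor in the queue.
Unless stated otherwise, a message carries one token. We call a queue {\em $w$-fair} if
every request is placed fewer than $w$ positions from its rank in the order of arrival.
Thus $w=1$ means first-in-first-out (FIFO), and $w=k$ is no restriction. For $k$ concurrent
requests we prove three results, summarized in Table~\ref{table:results}.

First, forming a queue that is $w$-fair, even on average, takes $\Omega(n+nk/(w\log n))$
rounds (Theorem~\ref{theorem:lower}). This holds for randomized algorithms, and even if a
central scheduler with full knowledge of the current state chooses all messages. If a
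message may carry a constant number $b$ of tokens, the bound holds with $\log^b n$ in place
of $\log n$. To our knowledge, this is the first superlinear lower bound for concurrent
queuing in this model.

Second, a deterministic online scheduler forms a $w$-fair queue in $O(nk\log(2w)/w)$ rounds
(Theorem~\ref{theorem:central}). In particular, it solves the unrestricted problem in
$O(n\log k)$ rounds. So the lower bound asked for in \cite{SB} is true for FIFO queues,
which are the ones built there, and false for the queuing problem as defined there.

Third, the scheduler is not needed for a polynomial separation. If nodes may attach headers
of control information to their messages, a deterministic distributed algorithm forms a
$w$-fair queue in $O(nk/\sqrt w)$ rounds (Theorem~\ref{theorem:distributed}). With
$k=w=n$ this is $O(n^{3/2})$, whereas dissemination still needs $\Omega(n^2/\log n)$ rounds.
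Both algorithms also handle requests that arrive over time.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Task & Lower bound & Central scheduler & Distributed, with headers\\
\midrule
FIFO queue & $\Omega(n+nk/\log n)$ & $O(nk)$ \cite{SB} & $O(nk)$ \cite{SB}\\
$w$-fair queue & $\Omega(n+nk/(w\log n))$ & $O(nk\log(2w)/w)$ & $O(nk/\sqrt w)$\\
Any queue & $\Omega(n)$ & $O(n\log k)$ & $O(n\sqrt k)$\\
\bottomrule
\end{tabular}
\caption{Rounds needed by token-forwarding algorithms for $k$ concurrent requests, with one
token per message. The algorithm of \cite{SB} needs neither a scheduler nor long headers.}
\label{table:results}
\end{table}

As in \cite{DPRSV,HKuhn}, this model limits the movement of tokens and does not charge for
control information. This makes the lower bound stronger. It also means that our algorithms
do not improve the $O(nk)$ bound when a whole message is limited to $O(\log n)$ bits.

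\paragraph{Related Work:}
In static networks, queuing is usually solved by path reversal on a fixed tree
\cite{Raymond,DH}. Herlihy et al.~\cite{HKTW} analyzed this approach under concurrent and
dynamic arrivals, and Busch and Tirthapura \cite{BT} showed that concurrent counting is
harder than queuing on many static topologies. For dynamic networks, the closest work is
\cite{SB}, which also gives a faster algorithm for $T$-interval connected graphs.

Kuhn et al.~\cite{KLO} gave an $O(nk)$-round algorithm for dissemination and an
$\Omega(n\log k)$ lower bound for centralized token forwarding. Dutta et al.~\cite{DPRSV}
raised the lower bound to $\Omega(n+nk/\log n)$ for randomized centralized algorithms, when
each of $k\le n$ tokens starts at one node. Haeupler and Kuhn \cite{HKuhn} streamlined the
proof and considered several variants, including messages with several tokens. Network
coding \cite{HKarger} lies outside the token-forwarding model and is not subject to these
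bounds.

Our lower bound uses two ideas from this line of work: connecting nodes by edges on which
nothing new is learned \cite{KLO}, and crediting each node in advance with a random set of
tokens \cite{DPRSV,HKuhn}. Applied directly, the second idea would give each requester a
constant fraction of its possible successors at the outset. The new step is to keep the
requesters outside the random construction, and to shield each of them from all nearby
requests at a cost that is paid per group of requests. Our algorithms use the rule of
\cite{KLO,SB} in which a node forwards the smallest token it holds, but they keep changing
the order that defines ``smallest''. They join short cycles into long ones, as patching
algorithms for the traveling salesman problem do \cite{Karp}.

Allowing a queue to deviate from FIFO order by a bounded amount is a known way to speed up
concurrent data structures, both in shared memory \cite{AKY,HKPSS} and in message-passing
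systems \cite{TW}. We know of no such trade-off for dynamic networks.

\paragraph{Outline of Paper:}
Section~\ref{section:preliminaries} defines the model and the problem.
Section~\ref{section:lower} proves the lower bound. Sections~\ref{section:central}
and~\ref{section:distributed} present and analyze the centralized and the distributed
algorithm. Section~\ref{section:discussion} lists what remains open.

\section{Preliminaries}
\label{section:preliminaries}

\subsection{Dynamic Network Model}

There are $n$ nodes with unique identifiers (UIDs), and they know $n$. Round $r$ lasts from
time $r-1$ to time $r$. In each round, every node first chooses a message. The adversary,
who sees all states and all chosen messages, then chooses a connected undirected graph on
the nodes. Finally, each node receives the messages of its neighbors. This is a 1-interval
connected network with a {\em strongly adaptive} adversary.

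A {\em token} is an opaque item that can be stored, copied, and forwarded. Each token starts
at one node, and any other node can come to {\em hold} it only by receiving it. Nodes keep
all tokens they receive. In a {\em token-forwarding algorithm}, a message contains at most
$b$ tokens held by its sender. Our algorithms use $b=1$. We distinguish two kinds of control.
\begin{itemize}
\item In a {\em centralized} algorithm, a scheduler chooses all messages and outputs. It
knows the requests issued so far and who holds which token, but not the graph of the current
round or of any later round.
\item In a {\em distributed} algorithm, each node acts on its local state. A message may
include a {\em header} with control information, such as names of tokens or lists of their
holders. Learning the name of a token does not count as holding it.
\end{itemize}
A scheduler can simulate a distributed algorithm, so lower bounds for the first kind apply
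to the second.

A {\em gain} of a token $t$ is the event that a node that does not hold $t$ receives it.
Each token is gained at most $n-1$ times. Given a list $(t_1,\dots,t_m)$ of distinct tokens,
the {\em class} of a node is the least $j$ such that it holds $t_j$, or $m+1$ if it holds
none of them. In a {\em priority round} for this list, each node of class $j\le m$ broadcasts
$t_j$, and the other nodes send no token.

\begin{lemma}
\label{lemma:priority}
If $c$ classes are nonempty at the start of a priority round, then tokens of the list are
gained at least $c-1$ times in that round.
\end{lemma}
\begin{proof}
Contract each nonempty class of the round's graph to a vertex. The result is connected, so
at least $c-1$ pairs of classes $j<j'$ are joined by an edge. Choose one edge for each such
pair. Its endpoint in class $j'$ does not hold $t_j$ and receives it. The gaining node
determines $j'$ and the gained token determines $j$, so these gains are distinct.
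\end{proof}

For a list of one token, the lemma says that $n-1$ priority rounds bring the token to every
node. We call this {\em flooding}. Header information is flooded in the same way.

\subsection{Distributed Queuing Problem}

An instance consists of $k$ requests from distinct nodes, where $2\le k\le n$, and a node
$head$ at which the queue starts. The {\em key} of a request is the pair formed by its
initiation time and the UID of its node. As in \cite{SB}, the order of arrival is the
lexicographic order of the keys. We number the requests $1,\dots,k$ in this order and write
$v_i$ for the node that issues request $i$. Request $i$ is represented by token $i$, which
appears at $v_i$ at the initiation time. An execution is {\em concurrent} if all initiation
times are $0$, and {\em dynamic} if they are arbitrary. A request is {\em active} from its
initiation until it is enqueued.

\begin{definition}
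\label{definition:queue}
A {\em queue} is an ordering $\pi(1),\dots,\pi(k)$ of the requests such that $head$ holds
token $\pi(1)$, and $v_{\pi(p)}$ holds token $\pi(p+1)$ for all $p<k$. An algorithm
{\em forms} the queue when each of these nodes has output that token as its successor. The
{\em displacement} of request $\pi(p)$ is $|\pi(p)-p|$. For an integer $1\le w\le k$, the
queue is {\em $w$-fair} if every displacement is less than $w$, and {\em $w$-fair on average}
if the displacements sum to less than $wk$.
\end{definition}

The algorithms of \cite{SB} fit this model with $b=1$. Their tokens are the queue messages,
and a cancel message, which is created by a holder of the request that it cancels, can be
counted as a copy of that request.

Fairness on average is a weak requirement. For example, suppose each request is overtaken by
fewer than $w$ later ones. Then $\pi$ has fewer than $wk$ inversions. The displacement of a
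request is at most the number of inversions that involve it, so the displacements sum to
less than $2wk$. Our lower bound therefore also covers bounded overtaking.

\section{A Lower Bound}
\label{section:lower}

Throughout this section $b$ is a constant, the execution is concurrent, and constants in
$O(\cdot)$ and $\Omega(\cdot)$ may depend on $b$. We begin with the linear term.

\begin{lemma}
\label{lemma:linear}
There is a static graph on which no queue exists before time $(n-1)/(b+1)$.
\end{lemma}
\begin{proof}
Suppose a queue exists after $R$ rounds. Consider first a path that lists $v_1$, then the
$n-k$ nodes without requests, and then the other requesters. Some token has traveled between
$v_1$ and another requester, so $R\ge n-k+1$. Consider next a star. At least $k-2$ requesters
are leaves and have a successor. Their successors are distinct tokens, all broadcast by the
center, so $bR\ge k-2$. The larger of $n-k+1$ and $(k-2)/b$ is at least $(n-1)/(b+1)$.
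\end{proof}

For the main term, assume $k\ge128w$, and put
\[
W=32w,\qquad m=\lfloor k/(2W)\rfloor,\qquad\text{so that}\quad k/4\le mW\le k/2 .
\]
Divide the first $mW$ requests into {\em blocks} $B_1,\dots,B_m$ of $W$ consecutive requests.
The tokens of $B_i$ have {\em color} $i$, and the remaining tokens have no color. The nodes
that issue the first $mW$ requests are {\em guarded}. The other $N=n-mW\ge n/2$ nodes are
{\em relays}. Call $B_i$ {\em isolated} if no requester of $B_i$ holds a token of color $i$
other than its own. The adversary's goal is to keep half of the blocks isolated, and the next
lemma shows that this is enough.

\begin{lemma}
\label{lemma:displacement}
If at least $m/2$ blocks are isolated, then no queue is $w$-fair on average.
\end{lemma}
\begin{proof}
Fix a queue and an isolated block. No two requests of the block are adjacent in the queue, so
their positions $p_1<\dots<p_W$ satisfy $p_{j+W/2}-p_j\ge W$. The sum of the last $W/2$ of
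these positions thus exceeds the sum of the first $W/2$ by at least $W^2/2$. The ranks of the
same requests are $W$ consecutive integers, so the sum of any $W/2$ of them exceeds the sum
of the others by at most $W^2/4$. Hence the displacements in the block sum to at least
$W^2/4$. Over all isolated blocks they sum to at least $mW^2/8\ge kW/32=wk$.
\end{proof}

The adversary maintains a set $S_y$ of colors for each relay $y$, called its {\em palette}.
Palettes only grow, and $S_y$ always contains the color of every colored token that $y$ holds.
Initially relays hold no colored tokens, so any initial palettes are allowed. Let
$\rho=2^{-(b+2)}$ and $s=1+\lceil 4^{b+1}(b+1)\ln(n+1)\rceil$.

\begin{lemma}
\label{lemma:palettes}
For all sufficiently large $n$, there are initial palettes with the following properties.
\begin{enumerate}
\item[(a)] For every set $C$ of at most $b$ colors, at least $\rho N$ relays $y$ have
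$C\subseteq S_y$.
\item[(b)] For every set $C$ of at most $b$ colors and every color $i\notin C$, at least
$\rho N$ relays $y$ have $C\subseteq S_y$ and $i\notin S_y$.
\item[(c)] For all distinct relays $y_1,\dots,y_s$ and all pairwise disjoint sets
$P_1,\dots,P_s$ of at most $b$ colors each, there are $j\ne l$ with $P_j\subseteq S_{y_l}$
and $P_l\subseteq S_{y_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put each color in each palette independently with probability $1/2$. There are at most
$(n+1)^b$ sets of at most $b$ colors. In (a) and (b), each relay qualifies with probability
at least $2\rho$. By Hoeffding's inequality and a union bound, (a) or (b) fails with
probability at most $2(n+1)^{b+1}e^{-2\rho^2N}=o(1)$.

For (c), fix the relays and the sets. Each pair $\{j,l\}$ qualifies with probability at least
$4^{-b}$. Since the relays are distinct and the sets are disjoint, different pairs depend on
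disjoint collections of coin tosses. So (c) fails with probability at most
\[
(n+1)^{(b+1)s}\exp\bigl(-4^{-b}s(s-1)/2\bigr)\le(n+1)^{-(b+1)s}=o(1). \qedhere
\]
\end{proof}

Fix such palettes. Properties (a) and (c) remain true as palettes grow. An {\em addition} is
the insertion of a new color into one palette. Block $B_i$ is {\em safe} as long as color $i$
has been added to fewer than $\rho N/2$ palettes.

We use the sunflower lemma of Erd\H{o}s and Rado \cite{ER}: for $j\ge1$, every family of more
than $j!\,(s-1)^j$ distinct sets of size $j$ contains $s$ sets whose pairwise intersections
are all equal. The common intersection is called the kernel.

\begin{lemma}
\label{lemma:round}
Whatever messages are chosen in a round, the adversary can choose a connected graph and
maintain the palettes with $O(\log^b n)$ additions, in such a way that no requester of a safe
block $B_i$ receives a token of color $i$.
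\end{lemma}
\begin{proof}
Let $M_v$ be the set of colors in the message of node $v$. Then $|M_v|\le b$, and
$M_y\subseteq S_y$ for each relay $y$. Palettes and safety refer to the start of the round.

{\em Connecting the relays.} Join relays $y$ and $z$ whenever $M_y\subseteq S_z$ and
$M_z\subseteq S_y$. These edges need no additions. Pick one relay from each component of the
resulting graph. The picked relays have distinct sets $M_y$, because relays with equal sets
are joined. Suppose that $s$ of these sets, $M_{y_1},\dots,M_{y_s}$, form a sunflower with
kernel $K$. Then $K$ is contained in each $S_{y_j}$, and the sets $M_{y_j}\setminus K$ are
pairwise disjoint. By property (c), two of the $y_j$ are joined, a contradiction. So the
number of components is at most $1+\sum_{j=1}^b j!\,(s-1)^j=O(\log^b n)$. Connect the
components by a tree. Each edge of this tree needs at most $2b$ additions.

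{\em Attaching the guarded nodes.} Each guarded node becomes a leaf attached to a relay. Call
a color {\em busy} if at least $\rho N$ relays broadcast a token of that color. At most
$b/\rho$ colors are busy. The requesters $u$ of block $B_i$ are attached as follows.
\begin{enumerate}
\item If $B_i$ is not safe, attach $u$ to any relay $y$ with $M_u\subseteq S_y$. One exists
by (a), and no addition is needed.
\item If $B_i$ is safe and $i$ is not busy, attach $u$ to a relay $y$ with $M_u\subseteq S_y$
and $i\notin M_y$. One exists because at least $\rho N$ relays meet the first condition and
fewer than $\rho N$ violate the second. Again no addition is needed.
\item If $B_i$ is safe and $i$ is busy, say that a relay $y$ {\em suits} $u$ if
$M_u\setminus\{i\}\subseteq S_y$ and $i\notin S_y$. By (b) and safety, at least $\rho N/2$
relays suit each $u$. By averaging, some relay suits at least a $\rho/2$ fraction of the
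requesters of $B_i$ that are still unattached. Attach them to it and repeat. This uses at
most $1+(2/\rho)\ln W$ relays. Add color $i$ to their palettes. None of them broadcasts color
$i$ in this round, since $i$ was not in its palette.
\end{enumerate}
In cases 2 and 3, the only neighbor of $u$ does not broadcast color $i$. Case 3 applies to at
most $b/\rho$ blocks, so it causes $O(\log n)$ additions in total.
\end{proof}

\begin{theorem}
\label{theorem:lower}
Fix $b\ge1$. Let $n$ be sufficiently large, $2\le k\le n$, and $1\le w\le k$. There is a
strongly adaptive adversary against which every token-forwarding algorithm with at most $b$
tokens per message needs
\[
\Omega\Bigl(n+\frac{nk}{w\log^b n}\Bigr)
\]
rounds to form a queue of $k$ concurrent requests that is $w$-fair on average. This holds for
centralized and distributed algorithms, and for every outcome of their random choices.
\end{theorem}
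\begin{proof}
Lemma~\ref{lemma:linear} gives the term $\Omega(n)$, which is the whole claim if $k<128w$.
Otherwise, let the adversary use Lemma~\ref{lemma:round} in every round, and let
$A=O(\log^b n)$ bound the number of additions per round. A block becomes unsafe only after
$\rho N/2$ additions of its color. So after $R\le\rho mN/(4A)$ rounds, at least $m/2$ blocks
are safe. They were safe in all earlier rounds too, and are therefore isolated. By
Lemma~\ref{lemma:displacement}, no queue is $w$-fair on average at this time. Since
$m\ge k/(128w)$ and $N\ge n/2$, we have $\rho mN/(4A)=\Omega(nk/(w\log^b n))$.
\end{proof}

\begin{corollary}
\label{corollary:SB}
In concurrent executions, the $O(nk)$ bound of \cite{SB} is within a factor $O(\log n)$ of
optimal among token-forwarding algorithms that send one token per message and form a FIFO
queue, or a queue of constant average displacement.
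\end{corollary}

The argument for the main term does not depend on ties between initiation times. It applies
unchanged, with rounds counted from time $0$, if request $i$ is initiated at time $i-1$. It
also applies if each requester must hold the token of its predecessor instead of its successor.

\section{Queuing with a Central Scheduler}
\label{section:central}

We now show that Theorem~\ref{theorem:lower} has the right dependence on $w$. The algorithm
takes up to $w$ consecutive requests at a time and links them in whatever order the adversary
makes available.

It would be natural to grow paths of requests and join them. However, Lemma~\ref{lemma:priority}
guarantees many gains only if many classes are nonempty, and the last node of a path need not
hold the token at the front of that path. We therefore grow cycles.

\begin{definition}
\label{definition:ring}
A {\em ring} is a nonempty sequence $R=(i_1,\dots,i_\ell)$ of distinct requests such that
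$v_{i_j}$ holds token $i_{j+1}$ for $j<\ell$, and $v_{i_\ell}$ holds token $i_1$. Its
{\em entry} $e(R)$ is token $i_1$, and its {\em exit} $x(R)$ is node $v_{i_\ell}$. For a
collection of disjoint rings, the {\em ring graph} has an arc $R\to R'$ whenever $R\ne R'$ and
$x(R)$ holds $e(R')$.
\end{definition}

A single request is a ring. If $R_1\to\dots\to R_j\to R_1$ is a directed cycle of the ring
graph, then the concatenation $R_1\cdots R_j$ is a ring with entry $e(R_1)$ and exit $x(R_j)$.
We call its formation a {\em splice}. A splice needs no communication, and it creates no new
entries or exits. To {\em append} a ring $(i_1,\dots,i_\ell)$ to the queue, the current tail
node outputs token $i_1$ as its successor, and each $v_{i_j}$ with $j<\ell$ outputs token
$i_{j+1}$. The exit becomes the new tail. This is possible as soon as the tail holds the entry.

Algorithm~\ref{algorithm:central} rests on a dichotomy. If the ring graph has a cycle, we
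splice. If it has none, a topological order is a priority order in which all exits lie in
different classes, and the adversary must concede many gains. We use topological orders in
which every arc goes from a lower to a higher index.

\begin{algorithm}[t]
\While{true}{
wait until some request is active\;
$B\leftarrow$ the $w$ earliest active requests, or all of them if there are fewer\;
make each request of $B$ a ring\;
\While{there are several rings, or some node does not hold the entry of the only ring}{
let $R_1,\dots,R_m$ be a topological order of the ring graph\;
run one priority round for $(e(R_1),\dots,e(R_m))$\;
splice directed cycles of the ring graph until none is left\;
}
append the only ring to the queue\;
}
\caption{Forming a $w$-fair queue with a central scheduler}
\label{algorithm:central}
\end{algorithm}

\subsection{Analysis}

\paragraph{Progress and Correctness:}
We call each set $B$ a {\em batch}. No token of a batch is broadcast before the batch starts,
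so its initial ring graph has no arcs. Hence the topological order always exists. Let
$H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

\begin{lemma}
\label{lemma:batch}
Algorithm~\ref{algorithm:central} spends at most $(n-1)(1+H_{|B|-1})$ rounds on a batch $B$.
\end{lemma}
\begin{proof}
Consider a round with $m\ge2$ rings. The exit $x(R_j)$ holds $e(R_j)$, by the definition of a
ring. It holds no $e(R_i)$ with $i<j$, because the order is topological. So $x(R_j)$ has class
$j$, and by Lemma~\ref{lemma:priority} current entries are gained at least $m-1$ times. In a
round with $m=1$, some node does not hold the entry, so the entry is gained at least once.
Every round thus has $\max\{m-1,1\}$ gains of current entries. As there are finitely many
gains, the batch ends. Charge each round in equal parts to $\max\{m-1,1\}$ of these gains.

List the tokens of $B$ as $t_1,\dots,t_{|B|}$, in the reverse of the order in which they cease
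to be entries. Here $t_1$ is the final entry, and ties are broken arbitrarily. While $t_j$ is
an entry, so are $t_1,\dots,t_{j-1}$, and therefore $m\ge j$. Each of the at most $n-1$ gains
of $t_j$ is thus charged at most $1/\max\{j-1,1\}$. Summing over $j$ gives the bound.
\end{proof}

\begin{lemma}
\label{lemma:fair}
Algorithm~\ref{algorithm:central} enqueues every request exactly once, and the queue is $w$-fair.
\end{lemma}
\begin{proof}
The rings always partition the batch. When the batch ends, all nodes hold the entry of the only
ring, so the ring can be appended. A request initiated after a batch is chosen has a larger key
than every request in that batch. The batches therefore divide $1,\dots,k$ into consecutive
intervals of length at most $w$, and are appended in this order. Each batch occupies the
interval of positions equal to its interval of ranks, so all displacements are less than $w$.
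\end{proof}

\paragraph{Complexity in Concurrent Executions:}
Here there are $\lceil k/w\rceil\le2k/w$ batches, and the two lemmas give the following bound.

\begin{theorem}
\label{theorem:central}
Against every strongly adaptive adversary, the deterministic centralized
Algorithm~\ref{algorithm:central} forms a $w$-fair queue of $k$ concurrent requests, with one
token per message, in at most
\[
\lceil k/w\rceil\,(n-1)(1+H_{w-1})=O\Bigl(\frac{nk\log(2w)}{w}\Bigr)
\]
rounds. In particular, with $w=k$ it forms a queue in $O(n\log k)$ rounds.
\end{theorem}

Together with Theorem~\ref{theorem:lower}, this settles the trade-off up to logarithmic factors.

\begin{corollary}
\label{corollary:tradeoff}
For centralized token forwarding with a constant number of tokens per message, the round
complexity of forming a $w$-fair queue of $k$ concurrent requests against a strongly adaptive
adversary is $nk/w$, up to factors polylogarithmic in $n$. The same holds for queues that are
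$w$-fair on average.
\end{corollary}

\paragraph{Complexity in Dynamic Executions:}
The algorithm does not need to know $k$ or the future arrivals.

\begin{theorem}
\label{theorem:central-dynamic}
If $\beta$ requests are active at some time, Algorithm~\ref{algorithm:central} enqueues all of
them within $O((1+\beta/w)\,n\log(2w))$ further rounds.
\end{theorem}
\begin{proof}
After the batch in progress, if there is one, each batch contains either $w$ of these requests
or all that remain. So at most $1+\lceil\beta/w\rceil$ batches are needed, and
Lemma~\ref{lemma:batch} applies to each.
\end{proof}

\section{Queuing without a Central Scheduler}
\label{section:distributed}

Algorithm~\ref{algorithm:central} inspects the ring graph after every round. A distributed
algorithm needs $n-1$ rounds of flooding to do this, so it has to work for long periods with an
outdated topological order. During such a period the adversary can give one early entry to all
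the exits. They then fall into a single class, and Lemma~\ref{lemma:priority} promises almost
nothing.

We limit the damage by running each priority round on only about $\sqrt m$ of the $m$ rings.
The subsets are the lines of an affine plane, so that each pair of rings meets in just one
subset. An entry delivered to an exit then affects only one round in each pass through the lines.

Algorithm~\ref{algorithm:distributed} gives the details. The {\em table} of a batch $B$ is the
$|B|\times|B|$ bit matrix that records which requester of $B$ holds which token of $B$. It is
initially the identity matrix. To {\em update} it, each requester fills in its own row, and for
$n-1$ rounds all nodes broadcast the bitwise OR of the matrices they have seen. No tokens are
sent in these rounds, so at the end every node knows the current table. All choices of orders,
primes, points, and cycles are made by fixed deterministic rules from this common information.

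\begin{algorithm}[t]
\While{true}{
for $n-1$ rounds, broadcast the $w$ smallest known keys of requests that were active at the
start of this iteration\;
$B\leftarrow$ the requests with the (at most) $w$ smallest such keys\;
make each request of $B$ a ring\;
\While(\tcp*[f]{one phase}){the number $m$ of rings is at least $16$}{
let $R_1,\dots,R_m$ be a topological order of the ring graph\;
choose a prime $p$ with $\sqrt m\le p\le2\sqrt m$, and place the rings at distinct points of
$\mathbb{F}_p^2$\;
\For(\tcp*[f]{one pass}){$a=1,\dots,\lceil n/m\rceil$}{
\ForEach{line $L$ of $\mathbb{F}_p^2$}{
run one priority round for the entries of the rings on $L$, listed by increasing index\;
}
}
update the table\;
splice directed cycles of the ring graph until none is left\;
}
flood the entry of each remaining ring for $n-1$ rounds, and append that ring\;
}
\caption{Forming a $w$-fair queue without a scheduler (run by every node)}
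\label{algorithm:distributed}
\end{algorithm}

The prime exists by Bertrand's postulate. The plane $\mathbb{F}_p^2$ has $p(p+1)\le6m$ lines,
each point lies on $p+1$ of them, and two distinct points lie on exactly one. A phase therefore
lasts at most $6m\lceil n/m\rceil+n-1\le13n$ rounds. A header consists of at most $w$ keys, or
a table of at most $w^2$ bits, or the index within $B$ of the token being sent.

\subsection{Analysis}

\paragraph{Progress and Correctness:}
Each of the $w$ smallest keys is forwarded by every node that knows it. Hence all nodes agree on
$B$. They then agree on the rings and stay synchronized, and each node can run its part of a
priority round from the common list and its own tokens. The next lemma shows that every phase
makes progress in one of two ways.

\begin{lemma}
\label{lemma:phase}
In a phase with $m\ge16$ rings, either the exits of these rings make at least $m^{3/2}/4$ gains
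of their entries, or all nodes together make at least $n\sqrt m/4$ gains of these entries.
\end{lemma}
\begin{proof}
Call a pair $i<j$ {\em reversed} if $x(R_j)$ holds $e(R_i)$ at the end of the phase, and let
$\gamma$ be the number of reversed pairs. The order was topological at the start of the phase,
so each reversed pair corresponds to a distinct gain of an entry by an exit during the phase.
If $\gamma\ge m^{3/2}/4$, we are done. Suppose that $\gamma<m^{3/2}/4$.

Let a line $L$ contain $m_L$ rings, and let $\gamma_L$ be the number of reversed pairs with both
rings on $L$. For at least $m_L-\gamma_L$ of the rings $R_j$ on $L$, the exit $x(R_j)$ holds no
earlier entry of the list for $L$ at any time in the phase. These exits hold their own entries,
so they lie in distinct classes in every round for $L$. By Lemma~\ref{lemma:priority}, each such
round has at least $m_L-\gamma_L-1$ gains of entries.

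Summing over all lines gives $\sum_Lm_L=m(p+1)$ and $\sum_L\gamma_L=\gamma$. Since
$p\le2\sqrt m\le m/2$, the number of gains of entries in one pass is at least
\[
m(p+1)-\gamma-p(p+1)=(m-p)(p+1)-\gamma\ \ge\ \tfrac12m^{3/2}-\gamma\ \ge\ \tfrac14m^{3/2}.
\]
There are at least $n/m$ passes, which proves the second alternative.
\end{proof}

\begin{lemma}
\label{lemma:iteration}
An iteration of the outer loop of Algorithm~\ref{algorithm:distributed} lasts $O(n\sqrt w)$ rounds.
\end{lemma}
\begin{proof}
Fix $M$, and consider the phases of the iteration in which $M/2<m\le M$. Splices create no new
entries or exits. So all entries and exits in these phases are among the at most $M$ entries and
at most $M$ exits of the first such phase. These exits can gain these entries at most $M^2$ times,
and all nodes together can gain them at most $nM$ times. By Lemma~\ref{lemma:phase}, the number
of such phases is at most
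\[
\frac{M^2}{(M/2)^{3/2}/4}+\frac{nM}{n\sqrt{M/2}/4}=12\sqrt{2M}.
\]
Summing over $M=w,w/2,w/4,\dots$ gives $O(\sqrt w)$ phases, each of at most $13n$ rounds.
Choosing the batch and flooding the at most $15$ remaining entries take at most $16(n-1)$ rounds.
\end{proof}

Each remaining ring is appended after all nodes have received its entry. As in
Lemma~\ref{lemma:fair}, the nonempty batches are consecutive intervals of at most $w$ ranks. So
every request is enqueued exactly once, and the queue is $w$-fair.

\paragraph{Complexity in Concurrent and Dynamic Executions:}
It remains to count the iterations.

\begin{theorem}
\label{theorem:distributed}
Against every strongly adaptive adversary, the deterministic distributed
Algorithm~\ref{algorithm:distributed} forms a $w$-fair queue. A message contains at most one token
and a header of at most $w$ keys or $O(w^2)$ bits. For $k$ concurrent requests the algorithm needs
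$O(nk/\sqrt w)$ rounds, which is $O(n\sqrt k)$ for $w=k$. In a dynamic execution, if $\beta$
requests are active at some time, all of them are enqueued within $O((1+\beta/w)\,n\sqrt w)$
further rounds.
\end{theorem}
\begin{proof}
A concurrent execution needs $\lceil k/w\rceil\le2k/w$ iterations. In a dynamic execution, every
iteration after the one in progress enqueues either $w$ of the $\beta$ requests or all that
remain, so $1+\lceil\beta/w\rceil$ iterations suffice. Apply Lemma~\ref{lemma:iteration} to each.
\end{proof}

\section{Discussion}
\label{section:discussion}

For token forwarding against a strongly adaptive adversary, the near-$nk$ cost of concurrent
queuing comes from prescribing the order. A FIFO queue needs only $k$ deliveries, yet it is within
a logarithmic factor of being as hard as dissemination. Allowing displacement $w$ saves a factor
of $w$, up to logarithmic factors, when a scheduler is available.

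Several questions remain. With one token per message, our centralized bounds differ by a factor
$O(\log n\log(2w))$, and we do not know whether an unrestricted queue needs $\omega(n)$ rounds.
Without a scheduler, the gain from displacement $w$ lies between $\sqrt w$ and roughly $w$. Our
distributed algorithm uses long headers, and we have not shown that a comparable speedup is
possible with headers of $O(\log n)$ bits. Theorem~\ref{theorem:central} does show that any lower
bound much above $n\log k$ for unrestricted queues must use such a limit on coordination. Our lower
bound does not apply to algorithms that encode requests. Finally, both algorithms work in
$T$-interval connected graphs, but our adversary may move every guarded node in every round. The
trade-off between fairness and time for $T\ge2$ is therefore open.

\end{document}
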